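\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\title{An Elementary Proof of Safety and Non-Zeno Global Convergence for Hybrid Navigation Around a Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the safety and stability properties of the hybrid controller of Cheniouni, Berkane and Tayebi, which steers a point around one spherical obstacle in $\mathbb{R}^n$, $n\geq2$. The proof uses the length of the tangent from the robot to the obstacle. This one function describes the shadow regions and decreases in all three modes during the approach to the obstacle. The only outside result needed is Peano's existence theorem. Forward invariance is proved as originally stated. Global asymptotic stability (GAS), read literally, is false, because some solutions jump forever without moving. We prove that the target is stable and attracts every maximal non-Zeno solution, which is the largest possible class, and that GAS holds without exception when flows have priority over jumps.
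\end{abstract}

\section{INTRODUCTION}
Feedback navigation among obstacles goes back to the potential fields of Khatib \cite{khatib}. The navigation functions of \cite{KR} bring the robot to its target from almost every initial position in a sphere world, and topology prevents smooth feedback from doing better. Hybrid feedback removes this obstruction. In \cite{BBD19}, global asymptotic stability (GAS) is obtained around one sphere with three modes, two auxiliary destinations and at most three jumps. Ellipsoids are treated in \cite{BBD22}, and a recent planar design is given in \cite{ZBP}. In another direction, the continuous law of \cite{CBT23} follows shortest paths around a sphere but has a half-line of undesired equilibria. Cheniouni, Berkane and Tayebi \cite{CBT24} combined this law with the switching scheme of \cite{BBD19}. Their main result, \cite[Theorem~1]{CBT24}, asserts that the free space is forward invariant and that the target is GAS. Theirs is the only proof of it that we know.\footnote{The same authors later extended the design to several obstacles \cite{CBTmulti}. We were unable to consult that text, and compare with \cite{CBT24} only.} It verifies the hybrid basic conditions, checks a viability condition with Bouligand cones, invokes the existence theory of \cite{GST}, and differentiates a separate Lyapunov function in each mode. It then treats the return to straight motion as final. The closed loop does not guarantee this, and it even has Zeno solutions that never reach the target (Remark~\ref{rem:zeno}).

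We replace those steps by two short computations. The first writes each shadow region as one inequality between lengths, so that the shadows are nested by the triangle inequality. The second splits the control into radial and tangential parts. For the same controller and the full parameter range of \cite{CBT24}, they give forward invariance, stability, convergence of all maximal non-Zeno solutions, and GAS under flow priority. The inequality is the classical horizon test for line of sight. The splitting rewrites the cone projection of \cite{CBT23}, and on the sphere it is a multiple of the avoidance field of \cite{BBD19}. Our bound of three jumps parallels \cite[Lemma~7]{BBD19}. What we add is the use of the tangent length for all modes at once, and a one-way crossing argument on the sphere. Path optimality is not part of \cite[Theorem~1]{CBT24} and is not considered here.

\section{Notations and Preliminaries}
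We write $\|x\|$ for the Euclidean norm, $\hat x:=x/\|x\|$, and $\angle(x,y)\in[0,\pi]$ for the angle between nonzero vectors. A bar denotes closure. A set is \emph{star-shaped} about $p$ if it contains the segment from each of its points to $p$.

Hybrid solutions are understood as in \cite[Ch.~2]{GST}. They are indexed by the time $t$ and the number of jumps $j$. They may flow in the flow set $\mathcal F$ and may jump from the jump set $\mathcal J$. Here $\mathcal F$ is closed and the vector field is continuous on it, so flows are $C^1$ and lie in $\mathcal F$, endpoints included. A solution is \emph{maximal} if it cannot be extended, \emph{complete} if $t+j$ is unbounded on its domain, and \emph{Zeno} if it is complete with $t$ bounded. \emph{Flow priority} means that a jump is allowed only from states that admit no flow of positive duration.

A set is \emph{forward invariant} if a solution exists from each of its points and every maximal solution starting in it is complete and stays in it. A compact set is \emph{GAS} if it is Lyapunov stable and every maximal solution is bounded, complete, and converges to it as $t+j\to\infty$.

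\section{Problem Formulation}
Let $n\geq2$, and place the origin at the center of the obstacle, a ball of radius $r>0$. The robot obeys $\dot x=u$ in the free space
\[
\mathcal X:=\{x\in\mathbb R^n \mid \|x\|\geq r\},
\]
and its target satisfies $\|x_d\|>r$. We call $\partial\mathcal X$ \emph{the sphere}. Seen from $x\in\mathcal X$, the obstacle has half aperture $\theta(x):=\arcsin(r/\|x\|)$, and the tangent segments to it have length
\[
\ell(x):=\sqrt{\|x\|^2-r^2}=\|x\|\cos\theta(x)=r\cot\theta(x).
\]
The task is to show that the controller of \cite{CBT24}, recalled in the next two sections, keeps $x$ in $\mathcal X$ and brings it to $x_d$.

\section{Sets Definition}
Two kinds of subsets of $\mathcal X$ enter the controller.
\begin{itemize}
\item The \emph{shadow region} of a point $p$ with $\|p\|>r$ is\footnote{The formula in \cite{CBT24} also admits the vertex $p$ as an isolated point. The stability proof there excludes it, and so do we.}
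\begin{multline}\label{shadow}
\mathcal S(p):=\{x\in\mathcal X\setminus\{p\}\mid \angle(x-p,-p)\leq\theta(p),\\
x^\top(x-p)\geq0\}.
\end{multline}
\item The \emph{visible set} is $\mathcal V:=\mathcal X\setminus\mathcal S(x_d)$.
\end{itemize}

\section{Control Design}\label{sec:control}
The controller has a \emph{straight} mode $m=0$, with destination $p_0:=x_d$, and two \emph{projection} modes $m=\pm1$, with virtual destinations $p_m$ (written $x_d^m$ in \cite{CBT24}). Take two tangent segments from $x_d$ to the sphere, symmetric about the line through $0$ and $x_d$, with contact points $z_1$ and $z_{-1}$. Fix $0<e<\ell(x_d)$, and let $p_m$ be the point of $[x_d,z_m]$ at distance $e$ from $x_d$. Then, for $m=\pm1$,
\begin{equation}\label{virtual}
\ell(p_m)=\ell(x_d)-e>0,\qquad x_d^\top p_m>r^2,
\end{equation}
the latter because $x_d^\top z_m=r^2<x_d^\top x_d$.

Let $\gamma>0$. The control is $u(x,0):=\gamma(x_d-x)$ and, for $m=\pm1$,
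\begin{equation}\label{control}
u(x,m):=\gamma\mu\Bigl(p_m-x+\|p_m-x\|\frac{\sin(\theta-\beta)}{\sin\theta}\,\hat x\Bigr),
\end{equation}
where $\theta=\theta(x)$, $\beta=\angle(-x,p_m-x)$ and $\mu=1+e\beta/(\theta\|x-p_m\|)\geq1$. This field is continuous on $\mathcal X\setminus\{p_m\}$.

With $\psi:=\angle(p_1,p_{-1})$, fix $0<\varphi<\frac12\min\{\psi,\pi-\psi\}$ and define the cones
\[
\mathcal C_m:=\{x\in\mathcal X\mid\angle(x,-p_m)<\varphi\},\qquad m=\pm1.
\]
They are disjoint, by $2\varphi<\psi$ and the triangle inequality for angles. The flow sets, jump sets and jump map are
\begin{align*}
\mathcal F_0&:=\overline{\mathcal V}, & \mathcal J_0&:=\mathcal S(x_d),\\
\mathcal F_m&:=\mathcal S(p_m)\setminus\mathcal C_m, & \mathcal J_m&:=\overline{\mathcal X\setminus\mathcal F_m}\quad(m=\pm1),
\end{align*}
\[
M(x,\pm1):=\{0\},\quad M(x,0):=\{m=\pm1\mid x\notin\mathcal C_m\}.
\]
Since the cones are disjoint, $M$ is never empty. The closed loop is
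\begin{equation}\label{H}
\begin{cases}
\dot x=u(x,m),\ \ \dot m=0, & x\in\mathcal F_m,\\
x^+=x,\ \ m^+\in M(x,m), & x\in\mathcal J_m.
\end{cases}
\end{equation}

\section{Main Result}
Our first lemma describes these sets through the continuous functions
\[
g_m(x):=\|x-p_m\|-\ell(x)-\ell(p_m),\qquad x\in\mathcal X.
\]

\begin{lemma}\label{lem:sets}
For $m\in\{-1,0,1\}$, one has $\mathcal S(p_m)=\{g_m\geq0\}$ and $\overline{\mathcal X\setminus\mathcal S(p_m)}=\{g_m\leq0\}$, and $g_m(x)$ has the same sign as
\begin{equation}\label{sign}
r^2-x^\top p_m-\ell(x)\ell(p_m).
\end{equation}
The sets $\mathcal V$ and $\mathcal F_0$ are star-shaped about $x_d$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:sets}.
\end{proof}

Consequently $\mathcal V=\{g_0<0\}$ and, for $m=\pm1$,
\begin{equation}\label{sets}
\begin{aligned}
\mathcal F_0&=\{g_0\leq0\}, & \mathcal J_0&=\{g_0\geq0\},\\
\mathcal F_m&=\{g_m\geq0\}\setminus\mathcal C_m, & \mathcal J_m&=\{g_m\leq0\}\cup\overline{\mathcal C_m}.
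\end{aligned}
\end{equation}
The triangle inequality $\|x-x_d\|\leq\|x-p_m\|+e$ and \eqref{virtual} give
\begin{equation}\label{nest}
g_0\leq g_m.
\end{equation}

The second lemma describes the projection modes. For $m=\pm1$, split $p_m$ along and across $x$:
\[
y_m:=\hat x^\top p_m,\qquad q_m:=p_m-y_m\hat x.
\]
Then $\mathcal C_m=\{y_m<-\|p_m\|\cos\varphi\}$. Note that $\|p_1\|=\|p_{-1}\|$, and put
\[
k:=\min\{\|p_1\|\sin\varphi,\ \ell(p_1)\}>0.
\]

\begin{lemma}\label{lem:flow}
Let $m=\pm1$. On $\mathcal X\setminus\{p_m\}$,
\begin{equation}\label{split}
u(x,m)=\gamma\mu\Bigl(q_m-\frac{\ell(x)}{r}\|q_m\|\,\hat x\Bigr).
\end{equation}
Along any flow of \eqref{H} in mode $m$, $\ell$ is nonincreasing and
\begin{equation}\label{rates}
y_m\leq r,\qquad \dot y_m\geq\frac{\gamma k^2}{\|x\|},\qquad \dot\ell\leq-\gamma k\ \text{ if }\ell>0.
\end{equation}
Such a flow exists from every $x\in\mathcal F_m$ with $g_m(x)>0$.
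\end{lemma}
\begin{proof}
See Appendix \ref{app:flow}.
\end{proof}

We can now state the theorem. As in \cite{CBT24}, let
\[
\mathcal K:=\mathcal X\times\{-1,0,1\},\qquad\mathcal A:=\{x_d\}\times\{0\}.
\]

\begin{theorem}\label{main}
Let $n\geq2$, and take any parameters allowed in Section~\ref{sec:control}. System \eqref{H} has the following properties.
\begin{itemize}
\item[i)] $\mathcal K$ is forward invariant, and all solutions are bounded.
\item[ii)] $\mathcal A$ is stable, and every maximal non-Zeno solution converges to $\mathcal A$. In fact, at all times of its domain with
\[
t>T:=\frac{\ell(x(0,0))}{\gamma k}+\frac{4r\|p_1\|}{\gamma k^2},
\]
any solution lies in $\mathcal V\times\{0\}$, where it cannot jump and $\dot x=\gamma(x_d-x)$.
\item[iii)] Under flow priority, $\mathcal K$ is forward invariant, every solution has at most three jumps, and $\mathcal A$ is GAS.
\end{itemize}
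\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The statement in \cite{CBT24} mentions neither Zeno solutions nor a priority rule. The next remark shows that some such qualification is necessary, and that the one in ii) is the weakest possible.

\begin{rem}\label{rem:zeno}
At the contact point $z_1$ one has $g_0=g_1=0$ and $y_1=r>0$. By \eqref{sets}, $z_1\in\mathcal J_0\cap\mathcal J_1$, and also $z_1\notin\mathcal C_1$. Hence
\[
(z_1,0)\to(z_1,1)\to(z_1,0)\to\cdots
\]
is a complete solution of \eqref{H} that does not approach $\mathcal A$. If all solutions are admitted, $\mathcal A$ is therefore not GAS, whatever the parameters. Moreover, every Zeno solution has $m=\pm1$ after infinitely many of its jumps. Thus a maximal solution converges to $\mathcal A$ \emph{if and only if} it is not Zeno.
\end{rem}

\section{Conclusion}
The guarantees of the controller of \cite{CBT24} follow from a simple picture. Until the final straight motion begins, the tangent length falls to zero at a uniform rate, however the modes switch. On the sphere, the horizon of the target can be crossed in one direction only. Zeno solutions are the sole exception to convergence, and flow priority removes them. We make no claim of robustness to measurement noise. Obtaining it through a hysteresis gap, as in \cite{BBD19}, while keeping shortest paths is a natural next question.

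\section{APPENDIX}
\subsection{Proof of Lemma \ref{lem:sets}}\label{app:sets}
Write $p=p_m$ and $a=\ell(p)>0$. Expanding $\|x-p\|^2-(\ell(x)+a)^2$ gives twice \eqref{sign}, which proves the claim on signs.

The point $p$ is outside $\mathcal S(p)$ and has $g_m(p)<0$. Write any other point as $x=p+sw$ with $s>0$ and $\|w\|=1$, and put $b=-p^\top w$. Then
\begin{equation}\label{quad}
\|x\|^2-r^2=s^2-2bs+a^2=(s-a)^2-2s(b-a).
\end{equation}
For $x\in\mathcal X$, the two conditions in \eqref{shadow} read $a\leq b\leq s$. By \eqref{quad} they imply $\ell(x)\leq s-a$, that is, $g_m(x)\geq0$. Conversely, $\ell(x)\leq s-a$ gives $a\leq s$ and, by \eqref{quad}, $a\leq b$. Then $0\leq s^2-2bs+a^2\leq2s(s-b)$ gives $b\leq s$. Hence $\mathcal S(p)=\{g_m\geq0\}$.

By \eqref{quad}, a ray with $b<a$ lies entirely in $\mathcal X\setminus\mathcal S(p)$. If $g_m(x)=0$, then $b=a$, and turning $w$ slightly away from $-p$ produces such a ray. So the closure of $\{g_m<0\}$ is $\{g_m\leq0\}$.

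Finally, let $p=x_d$ and $x\in\mathcal V\setminus\{x_d\}$. Either $b<a$, and the whole ray lies in $\mathcal V$, or $s<b$. In the latter case, decreasing $s$ preserves $s<b$ and increases \eqref{quad}, so the point stays in $\mathcal V$. Thus $\mathcal V$ is star-shaped about $x_d$, and so is its closure.

\subsection{Proof of Lemma \ref{lem:flow}}\label{app:flow}
We have $p_m-x=q_m-\|p_m-x\|\cos\beta\,\hat x$ and $\|q_m\|=\|p_m-x\|\sin\beta$. Substituting these and $\sin(\theta-\beta)/\sin\theta=\cos\beta-(\ell/r)\sin\beta$ in \eqref{control} gives \eqref{split}. Its radial and tangential parts are
\[
\frac{d\|x\|}{dt}=-\frac{\gamma\mu\|q_m\|\ell}{r},\qquad \frac{d\hat x}{dt}=\frac{\gamma\mu\,q_m}{\|x\|}.
\]
So $\ell$ is nonincreasing, $\dot\ell=-\gamma\mu\|q_m\|\|x\|/r$ if $\ell>0$, and $\dot y_m=\gamma\mu\|q_m\|^2/\|x\|\geq0$.

On $\mathcal F_m$, \eqref{sign} gives $x^\top p_m\leq r^2$, so $-\|p_m\|\cos\varphi\leq y_m\leq r$. Therefore $\|q_m\|^2=\|p_m\|^2-y_m^2\geq k^2$. With $\mu\geq1$ and $\|x\|\geq r$, this proves \eqref{rates}.

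By Peano's theorem, a continuous vector field on an open subset of a Euclidean space has a local integral curve through each point. Let $x\in\mathcal F_m$ with $g_m(x)>0$. If $\|x\|>r$, apply the theorem near $x$. If $\|x\|=r$, apply it in a chart of the sphere, to which \eqref{split} is tangent. Either way we get an integral curve in $\mathcal X$. It keeps $g_m>0$ for a short time, and it stays outside $\mathcal C_m$ because $\dot y_m\geq0$. It is therefore a flow in $\mathcal F_m$.

\subsection{Proof of Theorem \ref{main}}\label{app:main}
\textbf{Item i).} Solutions stay in $\mathcal K$, since $\mathcal F_m\subset\mathcal X$ and jumps preserve $x$. Straight flows move along a segment toward $x_d$, and projection flows do not increase $\|x\|$. Hence $\|x\|\leq\max\{\|x(0,0)\|,\|x_d\|\}$, and $\dot x$ is bounded by continuity of $u(\cdot,m)$ on the closed set $\mathcal F_m$.

Every state in $\mathcal K$ admits a jump or a flow. A jump exists if $x\in\mathcal J_m$. Otherwise, by \eqref{sets}, either $m=0$ and $x$ is in the star-shaped set $\mathcal V$, or $m=\pm1$ and Lemma~\ref{lem:flow} provides a flow. A solution with bounded domain has a final state, after adding its limit if necessary, and can be continued from there. So maximal solutions are complete.

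\textbf{Item ii).} The set $\mathcal T:=\mathcal V\times\{0\}$ cannot be left, since $\mathcal V$ is star-shaped and disjoint from $\mathcal J_0$. In $\mathcal T$, $\|x-x_d\|$ decays exponentially at rate $\gamma$. As $\mathcal T$ is a neighborhood of $\mathcal A$ in $\mathcal K$, this proves stability.

It remains to prove the time bound, because $t$ is unbounded along a maximal non-Zeno solution. Suppose that a solution is outside $\mathcal T$ at some $(t^*,j^*)$ with $t^*>T$. Truncate it there. It then has finitely many jumps and never meets $\mathcal T$.

\emph{The robot reaches the sphere.} During a straight flow, $x\in\mathcal F_0\setminus\mathcal V$, so $\ell(x)=\|x-x_d\|-\ell(x_d)$ and
\begin{equation}\label{straight}
\dot\ell=-\gamma\|x-x_d\|\leq-\gamma\ell(x_d)\leq-\gamma k.
\end{equation}
With Lemma~\ref{lem:flow}, this shows that in every mode $\ell$ is nonincreasing, and $\dot\ell\leq-\gamma k$ while $\ell>0$. Hence $\ell=0$ on $[t_1,t^*]$, where $t_1:=\ell(x(0,0))/(\gamma k)$.

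\emph{On the sphere, flows end at the horizon.} The jump times cut $[t_1,t^*]$ into intervals of positive length. By \eqref{straight}, each is spent in a projection mode $m$. By \eqref{rates} and $|y_m|\leq\|p_1\|$, each has length at most $2r\|p_1\|/(\gamma k^2)$. Since $t^*>T$, there are at least three intervals, so each of the first two ends with a jump to mode $0$.

At such a jump, $y_m$ has strictly increased from a value at least $-\|p_m\|\cos\varphi$, so $x\notin\overline{\mathcal C_m}$. Then \eqref{sets} and \eqref{nest} give $g_0\leq g_m\leq0$. As $(x,0)\notin\mathcal T$, we get $g_0=0$, which by \eqref{sign} means $x_d^\top x=r^2$. Thus $h:=x_d^\top x-r^2$ vanishes at both ends of the second interval.

\emph{The horizon is crossed in one direction only.} On that interval $\dot x=\gamma\mu q_m$, by \eqref{split}. At any zero of $h$ we have $x_d^\top\hat x=r$, so \eqref{rates} and \eqref{virtual} give
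\[
\dot h=\gamma\mu\,(x_d^\top p_m-r\,y_m)\geq\gamma\mu\,(x_d^\top p_m-r^2)>0.
\]
A $C^1$ function on an interval whose derivative is positive at each of its zeros has at most one zero. This contradiction proves ii).

\textbf{Item iii).} The proof of i) applies unchanged under flow priority. Since $\mathcal F_0$ is star-shaped, flow is always possible in $\mathcal F_0\times\{0\}$, and this set is never left. A jump out of mode $0$ therefore needs $g_0>0$. By \eqref{nest} and the definition of $M$, it leads to a mode $m$ with $x\in\mathcal F_m$, and $x$ stays in $\mathcal F_m$ until the next jump. By Lemma~\ref{lem:flow}, that jump needs $g_m=0$, so by \eqref{nest} it lands in $\mathcal F_0\times\{0\}$.

Mode $0$ is thus left at most once. Jumps alternately enter and leave mode $0$, so there are at most three. In particular no solution is Zeno, and i) and ii) show that $\mathcal A$ is GAS.

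\end{document}
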